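# Thompson Sampling with a Monotonic Gaussian Process Prior Has Optimal Bayesian Regret at Every Price Granularity

Claude

*Autonomous unpublished manuscript*

We determine the Bayesian regret of GP-TS-M, the pricing bandit of Weaver, Kumar and Jain that samples demand curves from a Gaussian process conditioned to slope downward. Their guarantee for $T$ consumers is of order $\sqrt T$ times logarithmic factors. It requires an assumption on every posterior and contains a remainder that is only estimated numerically. We remove both. For $K$ equally spaced prices and a smooth kernel such as the RBF kernel, we then show that the regret has exact order $K^2\log^2(1+T^{1/4}/K)$, for all $K\ge2$ and all $T$, and that no policy has smaller order. This quantity never exceeds $\sqrt T$ and grows like $\log^2T$ on a fixed price set. Whenever $K=o(T^{1/4})$, the ratio of the regret to that of the Bayes-optimal policy tends to one. The main tool is a path-dependent regret bound with a sharp leading constant, valid for every kernel and every finite price set.

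*Key words*: Multi-armed Bandits, Thompson Sampling, Gaussian Processes, Bayesian Regret, Pricing

## 1. Introduction

We characterize the profit that a firm loses while learning its demand curve by Thompson sampling (TS) with a monotonic Gaussian process (GP) prior.

A manager who runs such an experiment must decide how many prices to test, and would like to know whether another algorithm could do materially better. Weaver, Kumar and Jain (henceforth WKJ) introduced GP-TS-M and found in simulations that it works well on both coarse and fine price sets. Up to constants, their Theorem EC.1 bounds its Bayesian regret by

$$\mathbb E\Big[\Big(\sum_{t\le T}p_{a_t}^2\Big)^{1/2}\Big]\sqrt{\gamma_T\log(KT)}+\mathcal E_T+1 .$$

Here $p_{a_t}$ is the price offered to consumer $t$, and $\gamma_T$ is the maximum information gain of the kernel. The remainder $\mathcal E_T$ comes from truncating the GP, and its growth is assessed by simulation. The theorem also assumes that every untruncated posterior gives the monotonic curves probability at least a fixed constant.

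We make three contributions. First, we show that neither the assumption nor the remainder is needed (Proposition 1). Second, we prove a path-dependent bound whose leading term counts only plays of suboptimal prices and has the best possible constant (Theorem 1). Third, we find the exact order of the regret jointly in $K$ and $T$, and show that GP-TS-M is asymptotically Bayes-optimal, constant included, throughout the range $K=o(T^{1/4})$ (Theorem 2).

## 2. Literature Review

**Demand Learning.** Kleinberg and Leighton (2003) use a grid of roughly $T^{1/4}$ prices to obtain regret $O(\sqrt{T\log T})$ for a fixed demand curve with a nondegenerate profit maximum. Broder and Rusmevichientong (2012) prove a $\sqrt T$ lower bound using demand curves that cross at an optimal price. Our lower bound for fine grids uses the same device.

**Multi-armed Bandits.** The closest precedent is Lai (1987). For a fixed number of arms and a regular prior, he shows that the optimal Bayesian regret is asymptotic to a constant times $\log^2T$, and attains it with a horizon-dependent index policy. Our benchmark $L_T$ and the outline of our sharp lower bound follow his work. Atsidakou et al. (2023) give finite-time $O(\log^2T)$ bounds for a Bayesian upper confidence bound (UCB) rule. Wang (2026) obtains almost-sure logarithmic constants at a fixed instance for a profile-likelihood variant of TS under mean constraints. We attain Lai's benchmark with ordinary TS, a truncated and strongly correlated prior, and a number of arms that may grow polynomially with $T$.

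**Gaussian Processes and Bandits.** The standard expected regret bound for GP-TS is $O(\sqrt{T\gamma_T\log K})$ (Takeno et al. 2024, refining Russo and Van Roy 2014). On an interval, Scarlett (2018) proves bounds $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$ on a high-probability event for the prior. Iwazaki (2025) and Takeno and Iwazaki (2026) obtain high-probability $\tilde O(\sqrt T)$ bounds for GP-UCB and GP-TS. A recent preprint (arXiv:2612.11358) obtains nearly tight expected regret for smooth kernels by counting queries in small cells. To our knowledge, the joint dependence on $K$ and $T$, and the optimality of the constant for TS over this range of grids, are new even without monotonicity.

Our upper bounds borrow three ideas. The regret identity is from Russo and Van Roy (2016). Powers of posterior probabilities serve as potentials in Lattimore and Szepesvári (2019). Bounding regret partly by itself appears in Wei and Luo (2018) and Zimmert and Seldin (2021).

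## 3. Pricing Problem and Simple Example

### 3.1. Pricing Problem

The firm has prices $P=\{p_1<\dots<p_K\}\subset(0,1]$, with $K\ge2$. Demand $D$ is unknown, and expected profit is $r(p)=pD(p)$. In round $t$ the firm picks an arm $a_t$ and observes $y_t=D(p_{a_t})+\varepsilon_t$. The noise terms are independent $N(0,\sigma^2)$ variables with $\sigma>0$. We write $H_t$ for the history through round $t$.

### 3.2. Simple Example

A heuristic calculation suggests the rate. Let $p_a=a/K$ and $D(p)=z-p$, with a random intercept $z$. Adjacent prices differ in profit by $(z-p_a-p_{a+1})/K$, so the gap $u$ between the two best prices is roughly uniform on $(0,K^{-2})$. Separating them costs about $\log(Tu^2)/u$ when $u\ge T^{-1/2}$. Averaging over $u$ gives order $K^2\log^2(T/K^4)$. Once $K>T^{1/4}$, adjacent prices can no longer be separated, and adding more of them should not matter.

## 4. Model Preliminaries

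### 4.1. Prior and Policy

Let $\mathbb P^0$ be the law of a GP with $C^1$ paths on $[0,1]$ and variance at most one at every point. For a set of knots $U\subseteq[0,1]$, define

$$\mathcal M(U)=\{f: f'(x)\le0\text{ for all }x\in U\}.$$

Demand is drawn from $\mathbb P^0$ conditioned on $\mathcal M(U)$, which must have positive probability. WKJ analyze $U=P$. We also allow full monotonicity, $U=[0,1]$, and no constraint, $U=\emptyset$.

In each round, GP-TS-M draws a curve from the posterior and offers its most profitable price in $P$. Ties go to the lowest price. As in the proof of WKJ's theorem, sampling is exact and the hyperparameters are fixed.

### 4.2. Performance Metrics

Let $a^*$ be the best arm for $D$, with the same rule for ties. Let $\Delta_a=r(p_{a^*})-r(p_a)$, and let $N_a$ count the plays of $a$ in $T$ rounds. The Bayesian regret of a policy $\Psi$ is $BR_T(\Psi)=\mathbb E\sum_a\Delta_aN_a$. We write $BR_T$ for that of GP-TS-M. We write $BR_T^*$ for the infimum over all policies, including those that know $T$.

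With $\bar\Delta_a=\max(\Delta_a,T^{-1/2})$, define

$$L_T=\mathbb E\sum_{a\ne a^*}\frac{2\sigma^2p_a^2\log(T\bar\Delta_a^2)}{\bar\Delta_a},\qquad V_T=\mathbb E\sum_{a\ne a^*}\frac1{\bar\Delta_a}.$$

Both are expectations under the prior and do not involve a policy.

## 5. Analysis and Results

### 5.1. Arbitrary Kernels and Price Sets

**Proposition 1.** *For every $T\ge1$,*

$$BR_T\le\sqrt{2\log(KT)}\left(\mathbb E\Big[\Big(\sum_{t\le T}p_{a_t}^2\Big)^{1/2}\Big]\sqrt{\frac{2\gamma_T}{\log(1+\sigma^{-2})}}+1\right).$$

Removing WKJ's assumption matters, because it cannot hold with a deterministic positive constant for the RBF kernel and $U=P$. The first observation already shifts the posterior mean of the slope at each other price by a nonzero multiple of an unbounded variable.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is $C_\epsilon$, depending only on $\epsilon$ and $\sigma$, such that for all $T\ge3$,*

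$$BR_T\le\mathbb E\sum_{a\ne a^*}\Big[(1+\epsilon)\,\sigma p_a\sqrt{2N_a\log(eT/N_a)}+C_\epsilon\sqrt{N_a}\Big]+C_\epsilon K\log T, \tag{1}$$

*where terms with $N_a=0$ vanish, and*

$$BR_T\le(1+\epsilon)L_T+C_\epsilon\,(V_T+K\log T). \tag{2}$$

### 5.2. Main Result: Every Price Granularity

**Assumption 1.** The GP has $C^2$ paths, and $\mathbb P^0$ gives positive probability to every open ball of $C^2[0,1]$.

The second condition says that the reproducing kernel Hilbert space (RKHS) is dense in $C^2[0,1]$. The assumption holds for the RBF kernel with any lengthscale $l$, whose RKHS contains $e^{-p^2/2l^2}$ times every polynomial. It also holds for Matérn kernels with $\nu>2$, whose RKHS contains the polynomials.

**Theorem 2.** *Suppose Assumption 1 holds and $p_a=a/K$.*

*(a) For all $K\ge2$ and $T\ge1$,*

$$c\,K^2\log^2\Big(1+\frac{T^{1/4}}K\Big)\le BR_T^*\le BR_T\le C\,K^2\log^2\Big(1+\frac{T^{1/4}}K\Big).$$

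*(b) For every $\epsilon\in(0,1)$ there is $\theta_\epsilon$ such that, whenever $T\ge\theta_\epsilon K^4$,*

$$(1-\epsilon)L_T\le BR_T^*\le BR_T\le(1+\epsilon)L_T .$$

*The positive constants $c,C,\theta_\epsilon$ may depend on $\mathbb P^0$ and $\sigma$, but not on $K$, $T$ or $U$.*

**Interpreting the Regret:** Since $\log(1+x)\le x$, the regret is at most $C\sqrt T$ on every grid. Refining the grid beyond $T^{1/4}$ prices therefore costs at most a constant factor, which supports WKJ's advice to test many prices.

On coarser grids the regret is much smaller, and no policy improves on GP-TS-M by more than a vanishing fraction. Part (b) also shows that the leading constants in (1) and (2) cannot be reduced.

WKJ ask how the constraint set affects regret. Under Assumption 1 it leaves the order unchanged. In the range of part (b), it affects the leading constant only through the prior expectation $L_T$.

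## 6. Conclusion and Future Research

For smooth kernels, GP-TS-M has the optimal order of Bayesian regret on every uniform price grid, and the optimal constant when $K=o(T^{1/4})$. We have not determined the constant on finer grids. The upper bounds extend to binary purchases with exact Bayesian updating (Appendix EC.6), while our lower bounds are for Gaussian noise. Hyperparameter refitting and the basis-function approximation used in WKJ's implementation remain to be analyzed.

## References

Atsidakou A, Kveton B, Katariya S, Caramanis C, Sanghavi S (2023) Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*.

Bogachev VI (1998) *Gaussian Measures* (AMS).

Borell C (1974) Convex measures on locally convex spaces. *Ark. Mat.* 12:239–252.

Brascamp HJ, Lieb EH (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22:366–389.

Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Oper. Res.* 60:965–980.

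Iwazaki S (2025) Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393.

Kleinberg R, Leighton T (2003) The value of knowing a demand curve. *FOCS*.

Lai TL (1987) Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* 15:1091–1114.

Lattimore T, Szepesvári C (2019) An information-theoretic approach to minimax regret in partial monitoring. *COLT*.

Lattimore T, Szepesvári C (2020) *Bandit Algorithms* (Cambridge University Press).

Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients (2026). arXiv:2612.11358.

Russo D, Van Roy B (2014) Learning to optimize via posterior sampling. *Math. Oper. Res.* 39:1221–1243.

Russo D, Van Roy B (2016) An information-theoretic analysis of Thompson sampling. *JMLR* 17(68):1–30.

Scarlett J (2018) Tight regret bounds for Bayesian optimization in one dimension. arXiv:1805.11792.

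Srinivas N, Krause A, Kakade SM, Seeger M (2009) Gaussian process optimization in the bandit setting. arXiv:0912.3995.

Takeno S, Inatsu Y, Karasuyama M, Takeuchi I (2024) Posterior sampling-based Bayesian optimization with tighter Bayesian regret bounds. *ICML*.

Takeno S, Iwazaki S (2026) On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.

Wang K (2026) MINTS: Minimalist Thompson sampling. arXiv:2606.01655.

Weaver IN, Kumar V, Jain L. Nonparametric pricing bandits leveraging informational externalities to learn the demand curve. Manuscript.

Wei CY, Luo H (2018) More adaptive algorithms for adversarial bandits. *COLT*.

Zimmert J, Seldin Y (2021) Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR* 22(28):1–49.

# Electronic Companion Supplement

We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on $H_{t-1}$. Positive constants $c,C$ may change between lines. They depend only on $\sigma$ in EC.1 and EC.2, and also on $\mathbb P^0$ afterwards. Subscripts show further dependence. A variable $X$ is $v$-sub-Gaussian if $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2v/2}$ for all real $\lambda$.

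## EC.1 Truncated Posteriors

We use two published facts. If $G$ is Gaussian and $\mathcal C$ is closed and convex, then $f\mapsto\mathbb P(G+f\in\mathcal C)$ is log-concave (Borell 1974). Reweighting a Gaussian law on $\mathbb R^n$ by a log-concave function does not increase the variance of any linear functional (Brascamp and Lieb 1976).

**Lemma EC.1.** *Let $X$ be a finite linear combination of values of $D$, chosen using $H_{t-1}$. Let $s^2$ be its variance under the untruncated GP posterior.*

*(i) $X$ is $s^2$-sub-Gaussian under $\mathbb P_t$, and under $\mathbb P_t(\cdot\mid a^*=a)$ whenever this is defined.*

*(ii) For every event $F$ of positive probability, $|\mathbb E_t[X\mid F]-\mathbb E_tX|\le s\sqrt{2\log(1/\mathbb P_t(F))}$.*

*(iii) If $X$ is the average of $D$, or of $r$, over the prices of $n$ past rounds, then $s^2\le\sigma^2/n$.*

*Proof.* Let $Z$ collect the values of $D$ on $P$ and at the points used by $X$. Under $\mathbb P^0$, the curve $D$ is a linear function of $Z$ plus an independent Gaussian element. Hence $\mathbb P^0(\mathcal M(U)\mid Z=z)$ is log-concave in $z$. The likelihood depends only on $Z$, and $\{a^*=a\}$ is a convex condition on $Z$.

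Under either measure in (i), the law of $Z$ is therefore its untruncated posterior reweighted by a log-concave function. This remains true after tilting by $e^{\lambda X}$. So the log moment generating function of $X$ has second derivative at most $s^2$, which proves (i).

By Jensen's inequality, $\exp(\lambda(\mathbb E_t[X\mid F]-\mathbb E_tX))\le e^{\lambda^2s^2/2}/\mathbb P_t(F)$. Optimizing over $\lambda$ gives (ii).

Finally, $s^2$ depends only on the prices played, so we may treat these as fixed. It is then at most the mean squared error of the corresponding average of $y_i$ or $p_{a_i}y_i$. This gives (iii). $\square$

Let $s_t(a)^2$ be the untruncated posterior variance of $D(p_a)$. Define

$$\alpha_t(a)=\mathbb P_t(a^*=a),\qquad S_t(a)=\mathbb E_t[D(p_a)\mid a^*=a]-\mathbb E_tD(p_a),$$

with $S_t(a)=0$ if $\alpha_t(a)=0$. Given $H_{t-1}$, the arm $a_t$ is independent of $D$ and has law $\alpha_t$. Therefore

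$$BR_T=\mathbb E\sum_{t\le T}p_{a_t}S_t(a_t),\qquad |S_t(a)|\le s_t(a)\sqrt{2\log(1/\alpha_t(a))}. \tag{EC.1}$$

Just before the $n$th play of $a$, we have $s_t(a)^2\le\min\{1,\sigma^2/(n-1)\}\le C/n$.

*Proof of Proposition 1.* The function $\alpha\sqrt{\log(1/\alpha)}$ increases on $(0,1/2]$. So rounds with $\alpha_t(a_t)<1/(KT)$ contribute at most $\sqrt{2\log(KT)}$ to (EC.1). The other rounds contribute at most $\sqrt{2\log(KT)}\,\mathbb E\sum_tp_{a_t}s_t(a_t)$. Apply Cauchy–Schwarz and the pathwise bound $\sum_ts_t(a_t)^2\le2\gamma_T/\log(1+\sigma^{-2})$ of Srinivas et al. (2009). $\square$

**Lemma EC.2.** *Let $0<\eta<1$. In every round, $\mathbb E_t[\alpha_{t+1}(a)^\eta\mid a_t]\le\alpha_t(a)^\eta$. If $v\ge\sigma^2+s_t(a)^2$, then*

$$\mathbb E_t[\alpha_{t+1}(a)^\eta\mid a_t=a]\le\alpha_t(a)^\eta\exp\Big(-\eta(1-\eta)\frac{S_t(a)^2}{2v}\Big).$$

*Proof.* The first claim is Jensen's inequality. For the second, let $q_0$ be the predictive density of $y_t$ at arm $a$, and let $q_1$ be this density given $a^*=a$. Both are $v$-sub-Gaussian by Lemma EC.1, and their means differ by $S_t(a)$. Bayes' rule gives $\alpha_{t+1}(a)=\alpha_t(a)q_1(y_t)/q_0(y_t)$. By Hölder's inequality,

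$$\int q_1^\eta q_0^{1-\eta}\le\Big(\int q_1e^{-(1-\eta)\lambda y}\Big)^\eta\Big(\int q_0e^{\eta\lambda y}\Big)^{1-\eta}\le e^{\eta(1-\eta)(\lambda^2v/2-\lambda S_t(a))}.$$

Take $\lambda=S_t(a)/v$. $\square$

## EC.2 Proof of Theorem 1

Put $\psi(n)=\sqrt{n\log(eT/n)}$, with $\psi(0)=0$. This function increases on $[0,T]$ and satisfies

$$\psi(xn)\le\sqrt{x\log(e/x)}\;\psi(n),\qquad 0<x\le1. \tag{EC.2}$$

Fix $\eta\in(0,1/4]$. Call round $t$ *rare* if $\alpha_t(a_t)<1/T$, *exploratory* if $1/T\le\alpha_t(a_t)\le\eta$, and *confident* otherwise. As in the proof of Proposition 1, rare rounds contribute at most $K\sqrt{2\log T}$ to (EC.1).

**Step 1: confident rounds.** Write $\alpha=\alpha_t(a)$. Applying Lemma EC.1(ii) to $\{a^*\ne a\}$ gives

$$\alpha|S_t(a)|\le s_t(a)(1-\alpha)\sqrt{2\log\tfrac1{1-\alpha}}\le2s_t(a)(1-\alpha)^{3/4}.$$

So if the $n$th play of $a$ is confident, it contributes at most $C_\eta n^{-1/2}(1-\alpha)^{3/4}$. For $a\ne a^*$, these terms sum to at most $C_\eta\sqrt{N_a}$.

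For $a^*$, put $\beta_t=1-\alpha_t(a^*)$, $W_t=1+\#\{i<t:a_i\ne a^*\}$ and $W=W_{T+1}$. Young's inequality and $\beta_t\le1$ give

$$\beta_t^{3/4}n^{-1/2}\le\beta_tW_t^{-1/2}+\min\{n^{-1/2},W^{3/2}n^{-2}\}.$$

The last term sums over $n$ to at most $3\sqrt W$. Given $D$ and $H_{t-1}$, the event $a_t\ne a^*$ has probability $\beta_t$. Hence $\mathbb E\sum_t\beta_tW_t^{-1/2}=\mathbb E\sum_{1\le i<W}i^{-1/2}\le2\mathbb E\sqrt W$. Since $\sqrt W\le1+\sum_{a\ne a^*}\sqrt{N_a}$, confident rounds contribute at most

$$C_\eta\Big(1+\mathbb E\sum_{a\ne a^*}\sqrt{N_a}\Big).$$

**Step 2: one block of exploratory plays.** Fix an arm $a$ and omit it from the notation. Let $N$ be its number of exploratory plays, and number these plays consecutively. Set $m_0=\lceil\eta^{-1}\log T\rceil$ and $v=(1+\eta)\sigma^2$.

By (EC.1), the $i$th exploratory play has $|S_t|\le C\sqrt{(\log T)/i}$. The first $m_0$ therefore contribute at most $C_\eta\log T$. At every later exploratory play,

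$$\sigma^2+s_t^2\le v\qquad\text{and}\qquad S_t^2/(2v)\le1.$$

Consider the block of plays numbered $m+1,\dots,m'$, where $m_0\le m<m'\le T$. Let $I_t$ be the sum of $S^2/(2v)$ over the block's plays before round $t$. By Lemma EC.2, $\alpha_t^\eta e^{\eta(1-\eta)I_t}$ is a supermartingale. It is at most one in the round $\tau$ that follows the $m$th exploratory play.

For $x\ge0$, let $\tau_x$ be the first round $t\ge\tau$ with $I_t\ge x$. Let $n(x)$ count the block's plays from $\tau_x$ onward, with $n(x)=0$ if there is no such round. The probability $\alpha_t$ of playing $a$ is a martingale. So the conditional mean of $n(x)$ at time $\tau_x$ is at most

$$\min(m',T\alpha_{\tau_x})\le m'(T\alpha_{\tau_x}/m')^\eta .$$

Optional stopping yields

$$\mathbb E\,n(x)\le\mathbb P(N\ge m)\,m'\,(T/m')^\eta e^{-\eta(1-\eta)x}.$$

Put $x_0=\log(T/m')/(1-\eta)$. As $n(x)$ vanishes unless $N\ge m$, Cauchy–Schwarz gives

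$$\mathbb E\sqrt{n(x_0+j)}\le\mathbb P(N\ge m)\sqrt{m'}\,e^{-\eta(1-\eta)j/2},\qquad j=0,1,\dots$$

Now group the block's plays by the value of $I_t$.

- Those with $I_t<x_0$ number at most $N\wedge m'$, and have $\sum S_t^2\le2v(x_0+1)\le2v\log(eT/m')/(1-\eta)$.
- Those with $I_t\in[x_0+j,x_0+j+1)$ number at most $n(x_0+j)$, and have $\sum S_t^2\le4v$.

Applying Cauchy–Schwarz within each group gives

$$\mathbb E\sum_{\text{block}}|S_t|\le\sqrt{\frac{2v}{1-\eta}}\;\mathbb E\big[\psi(N\wedge m')\mathbf 1\{N>m\}\big]+C_\eta\sqrt{m'}\,\mathbb P(N\ge m). \tag{EC.3}$$

**Step 3: summing the blocks.** If $m_0\ge T$, there are no blocks. Otherwise let $J=\lceil1/\eta\rceil$ and choose an offset $i\in\{1,\dots,J\}$. Cut $(m_0,T]$ at those points $m_02^{i+Jj}$, $j\ge0$, that lie below $T$. Since $m'\le2^Jm$ in each block, the last terms of (EC.3) sum to at most $C_\eta\mathbb E\sqrt N$.

The terms $\psi(N\wedge m')\mathbf 1\{N>m\}$ sum to at most $\psi(N)$ plus the sum of $\psi$ over the cut points below $N$. Averaged over the offset, this extra sum is at most

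$$\frac1J\sum_{j\ge1:\ 2^jm_0<N}\psi(2^jm_0)\le C\eta\,\psi(N)$$

by (EC.2). Hence the exploratory plays of $a$ satisfy

$$\mathbb E\sum|S_t|\le(1+C\eta)\sqrt2\,\sigma\,\mathbb E\psi(N)+C_\eta(\mathbb E\sqrt N+\log T).$$

Whether round $t$ is the $i$th exploratory play of $a$ is determined by $(H_{t-1},a_t)$. When it is, $a^*=a$ has conditional probability at most $\eta$. Thus $\mathbb P(N\ge i,\,a^*=a)\le\eta\,\mathbb P(N\ge i)$ for all $i\ge1$. For increasing $f$ with $f(0)=0$, it follows that

$$\mathbb Ef(N)\le(1-\eta)^{-1}\,\mathbb E[f(N_a)\mathbf 1\{a\ne a^*\}].$$

Apply this to $\psi$ and to the square root, multiply by $p_a$, and sum over arms. Adding the rare and confident rounds and taking $\eta$ small proves (1).

**Step 4: from counts to gaps.** Let $b_1,b_2,u\ge0$ and $\bar u=\max(u,T^{-1/2})$. For $0\le n\le T$,

$$2b_1\psi(n)+2b_2\sqrt n-un\le\frac{B^2+1}{\bar u},\qquad B=b_1\sqrt{\log(eT\bar u^2)}+b_2. \tag{EC.4}$$

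Indeed, if $n\le\bar u^{-2}$, the left side is at most $2B/\bar u$. Otherwise $\bar u=u$, and it is at most $2B\sqrt n-un\le B^2/u$.

Write $BR_T=2BR_T-\mathbb E\sum_{a\ne a^*}\Delta_aN_a$ and bound $2BR_T$ by (1). Apply (EC.4) to each arm, with $b_1=(1+\epsilon)\sqrt2\sigma p_a$, $b_2=C_\epsilon$ and $u=\Delta_a$. Then

$$B^2+1\le(1+\epsilon)^3\,2\sigma^2p_a^2\log(T\bar\Delta_a^2)+C_\epsilon .$$

Rescaling $\epsilon$ proves (2). $\square$

## EC.3 The Distribution of the Gaps

From here on, Assumption 1 holds and $p_a=a/K$. Let $\|f\|$ be the largest of the sup norms of $f,f',f''$.

Full support gives $\mathbb P^0(\mathcal M([0,1]))>0$. So, uniformly in $U$, the prior is at most $C\,\mathbb P^0$, and it is at least $\mathbb P^0$ on sets of decreasing curves.

Choose $v_0,v_1$ in the RKHS with $\|v_0-1\|\le0.01$ and $\|v_1-p\|\le0.01$, where $p$ denotes the identity function. Orthogonal decomposition in the RKHS gives, under $\mathbb P^0$,

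$$D=D^\perp+\xi_0v_0+\xi_1v_1 .$$

Here $\xi=(\xi_0,\xi_1)$ is a centered nondegenerate Gaussian vector independent of $D^\perp$, and $\mathbb E\|D^\perp\|<\infty$ by Fernique's theorem (see Bogachev 1998). Let $\varphi$ be the density of $\xi$. Raising $\xi_0$ adds a multiple of $w(p)=pv_0(p)$ to profit, and $0.98\le w'\le1.02$.

For $x\in[p_1,1]$, define

$$g(x)=\max_{[p_1,1]}r-r(x),\qquad d(x)=\min(x-p_1,1-x),\qquad M=1+\|r'\|_\infty+\|r''\|_\infty .$$

A maximizer of $r$ on $[p_1,1]$ is either a grid endpoint or a critical point within $1/K$ of the grid. Hence

$$\Delta_a\le g(p_a)\le\Delta_a+M/K^2. \tag{EC.5}$$

**Lemma EC.3.** *Let $|B|$ denote the length of a Borel set $B\subset(0,\infty)$.*

*(i) $\mathbb P(\Delta_a\in B,\ |\xi|\ge\lambda)\le Ce^{-c\lambda^2}K|B|$ for all $\lambda\ge0$.*

*(ii) $\mathbb P(\Delta_a\in B)\ge cK|B|$ if $K/2\le a<K$ and $B\subset(0,K^{-2}]$.*

*(iii) $\mathbb P(g(x)\le Mu)\le C(\sqrt u+u/d(x))$ for $u>0$ and $p_1<x<1$.*

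*Proof.* (i) Fix $D^\perp$ and $\xi_1$. Then $\Delta_a$ is convex and piecewise linear in $\xi_0$. Where it is positive, its slope $w(p_{a^*})-w(p_a)$ is at least $1/(2K)$ in absolute value. The preimage of $B$ therefore has length at most $4K|B|$. On $|\xi|\ge\lambda$ we have $\varphi(\xi)\le Ce^{-c\lambda^2}e^{-c\xi_1^2}$. Integrating gives (i).

(ii) The event $\|D+p\|<0.01$ has positive $\mathbb P^0$-probability. So for some fixed $\lambda$, there is a positive-probability set of pairs $(D^\perp,\xi_1)$ for which this inequality holds at some $\xi_0$ with $|\xi|\le\lambda$. Fix such a pair and raise that $\xi_0$ by $z\in[0,3]$. Along this segment $\varphi\ge c$ and $\|D-(z-p)\|\le0.04$. In particular, $D'<0$ and $r''<-1$.

The difference $r(p_{a+1})-r(p_a)$ is affine in $z$, with slope at most $2/K$. It is negative at $z=0$ and exceeds $0.9/K\ge K^{-2}$ at $z=3$. When it lies in $(0,K^{-2}]$, the bound $r''<-1$ forces $a^*=a+1$, so the difference equals $\Delta_a$. This gives (ii).

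(iii) Take an uphill step of length $s=\min(d(x),\sqrt u)$ from $x$. Taylor's theorem gives $g(x)\ge s|r'(x)|-Ms^2/2$. The event thus implies $|r'(x)|\le M\delta$, where $\delta=2(\sqrt u+u/d(x))$.

Now $r'(x)$ is affine in $\xi_0$ with slope at least $0.98$, and $M\le C(1+\|D^\perp\|+|\xi|)$. Within the ring $i\le|\xi|<i+1$, the event therefore has area at most $C\delta(i+1)(1+\|D^\perp\|+i)$, while $\varphi\le Ce^{-ci^2}$. Sum over $i\ge0$ and average over $D^\perp$. $\square$

Ties between prices have probability zero, because each profit difference is a nonconstant affine function of $\xi_0$.

For $u\ge K^{-2}$, at most $4K\sqrt u$ prices have $d(p_a)\le\sqrt u$. Applying (EC.5) and part (iii) to the others gives

$$\mathbb E\,\#\{a:\Delta_a\le u\}\le CK\sqrt u .$$

Suppose $T\ge3K^4$ and put $\Lambda=\log(T/K^4)\ge1$. Summing over the ranges $(4^iK^{-2},4^{i+1}K^{-2}]$ shows that gaps above $K^{-2}$ contribute at most

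$$C\sum_{i\ge0}2^i(\Lambda+i)4^{-i}K^2\le CK^2\Lambda \tag{EC.6}$$

to each of $L_T$ and $V_T$. For smaller gaps, use parts (i) and (ii) together with

$$\int_{T^{-1/2}}^{K^{-2}}\frac{\log(Tu^2)}u\,du=\frac{\Lambda^2}4,\qquad\int_0^{K^{-2}}\frac{du}{\max(u,T^{-1/2})}=1+\frac\Lambda2 .$$

Since also $\log T=\Lambda+4\log K$, we obtain

$$cK^2\Lambda^2\le L_T\le CK^2\Lambda^2,\qquad V_T+K\log T\le CK^2\Lambda. \tag{EC.7}$$

## EC.4 The Upper Bound on Fine Grids

**Lemma EC.4.** *If $T\le K^4$, then $BR_T\le C\sqrt T$.*

*Proof.* We pool prices into cells that are narrower near the endpoints. Let $Q=\lceil T^{1/4}\rceil$ and $x(\theta)=p_1+(1-p_1)\sin^2(\theta/2)$. Split $[0,\pi]$ into $Q$ equal intervals. Their images are the cells, and $z_j$ is the image of the $j$th midpoint.

The function $G(\theta)=g(x(\theta))$ is nonnegative on $\mathbb R$, and $|G''|\le M$. Taylor's theorem then gives $G'^2\le2MG$, so $\sqrt G$ is $\sqrt{M/2}$-Lipschitz. Consequently, for $x,y$ in the same cell,

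$$g(x)\le2g(y)+10M/\sqrt T. \tag{EC.8}$$

Let $j_t$ and $j^*$ be the cells of $p_{a_t}$ and $p_{a^*}$. Let $X_t(j)$ be the average of $r$ over the past plays in cell $j$, or $r(z_j)$ if there are none. By (EC.5), $g(p_{a^*})\le M/\sqrt T$. Using (EC.8) in both cells gives

$$g(p_{a_t})\le2\big(X_t(j^*)-X_t(j_t)\big)+CM/\sqrt T .$$

Let $\alpha_{tj}=\mathbb P_t(j^*=j)$, and let $n_{tj}$ be one plus the number of past plays in cell $j$. Given $H_{t-1}$, the cell $j_t$ is independent of $D$ and has the law of $j^*$. Lemma EC.1(ii) and (iii) give

$$\mathbb E_t[X_t(j^*)-X_t(j_t)]\le C\sum_j\alpha_{tj}\sqrt{\frac{\log(1/\alpha_{tj})}{n_{tj}}}\le C\sum_j\Big(\alpha_{tj}\frac{\psi(n_{tj})}{n_{tj}}+\frac{\sqrt{n_{tj}}}T\Big).$$

The last step uses $\sqrt{\log(1/\alpha)}\le\sqrt{\log(T/n)}+n/(T\alpha)$.

Let $\nu_j$ be the total number of plays in cell $j$. Summed over $t$, the first term in the bracket has expectation $\mathbb E\sum_{n\le\nu_j}\psi(n)/n$, which is at most $C\,\mathbb E\psi(\nu_j)$ by (EC.2). The second term sums to at most $\sqrt{\nu_j+1}$.

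Put $\Gamma=\mathbb E\sum_tg(p_{a_t})\ge BR_T$. As $\mathbb EM\le C$, these bounds and (EC.8) give

$$\Gamma\le C\sum_j\mathbb E\psi(\nu_j)+C\sqrt T,\qquad 2\Gamma\ge\mathbb E\sum_j\nu_jg(z_j)-C\sqrt T .$$

Write $\Gamma=3\Gamma-2\Gamma$ and apply (EC.4). With $\bar g_j=\max(g(z_j),T^{-1/2})$,

$$\Gamma\le C\sqrt T+C\,\mathbb E\sum_j\frac{\log(eT\bar g_j^2)}{\bar g_j}. \tag{EC.9}$$

We have $d(z_j)\ge\min(j,Q+1-j)^2/(8Q^2)$. So Lemma EC.3(iii) gives

$$\mathbb E\,\#\{j:g(z_j)\le u\}\le C\sum_{j\le Q}\min\Big(1,\sqrt u+\frac{uQ^2}{j^2}\Big)\le CQ\sqrt u .$$

Cells with $\bar g_j\sqrt T\in[4^i,4^{i+1})$ thus number at most $C2^i$ in expectation. They contribute at most $C(i+1)2^{-i}\sqrt T$ to (EC.9). Summing over $i\ge0$ finishes the proof. $\square$

## EC.5 Lower Bounds and Proof of Theorem 2

Fix any policy $\Psi$, and let $R(D)$ be its expected regret given $D$. For two curves $D,\tilde D$ and any event $F$ determined by $H_T$,

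$$\mathbb P_D(F)+\mathbb P_{\tilde D}(F^c)\ge\tfrac12e^{-\mathrm{KL}},\qquad\mathrm{KL}=\sum_j\mathbb E_D[N_j]\frac{(D(p_j)-\tilde D(p_j))^2}{2\sigma^2}. \tag{EC.10}$$

This is the Bretagnolle–Huber inequality combined with the divergence decomposition (Lattimore and Szepesvári 2020, Theorem 14.2 and Lemma 15.1).

We perturb demand by multiples of $\phi_x=v_1-(v_1(x)/v_0(x))v_0$. This function vanishes at $x$, has derivative in $[0.97,1.03]$, and satisfies $\|\phi_x\|\le2$.

**Lemma EC.5.** *If $T\ge3K^4$ and $0<\epsilon<1/4$, then $BR_T^*\ge(1-C\epsilon)L_T-C_\epsilon K^2\Lambda$.*

*Proof.* We pair most curves whose two best prices are nearly tied with a curve that reverses their order.

**Step 1: two directions.** Fix arms $a\ne b$ and put $m=|a-b|$. For $j\ne a,b$, put $\kappa_j=|j-a||j-b|/m$, and note that $\kappa_j\ge1/2$.

Let $\chi=\zeta v_0-v_1$, with $\zeta$ chosen so that $p_a\chi(p_a)=p_b\chi(p_b)$. The mean value theorem gives $|\zeta|\le3$. Hence $\chi'\le-1/2$ and $(p\chi)''\le-1$. The remainder formula for linear interpolation then gives

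$$|p_j\chi(p_j)-p_b\chi(p_b)|\ge m\kappa_j/(2K^2).$$

Let $\phi=\phi_{p_b}/\phi_{p_b}(p_a)$, so that $\phi(p_b)=0$ and $\phi(p_a)=1$. Both $|\phi'|$ and the length of the coefficient vector of $\phi$ in the basis $(v_0,v_1)$ are at most $2K/m$. In particular, $|\phi(p_j)|\le2|j-b|/m$. For $j\ne a,b$, we have $|j-b|\le2m|j-a|$ and $j/a\le2|j-a|$, so

$$\phi(p_j)^2\le8\kappa_j,\qquad(p_j/p_a)|\phi(p_j)|\le4\kappa_j. \tag{EC.11}$$

**Step 2: good curves account for most of $L_T$.** Let $\Omega_b$ be the convex set of curves in $\mathcal M(U)$ for which $b$ is a best arm. Write $u=r(p_b)-r(p_a)$ and $h=2\sigma^2p_a^2\log(Tu^2)/u$. For a large constant $\omega=\omega(\epsilon,\sigma)$, let $G_{ab}$ be the event that

$$\sqrt{\omega/T}\le u\le\frac{\epsilon}{32K^2},\qquad|\xi|\le\frac1\epsilon,\qquad D+\frac\epsilon m\chi\in\Omega_b\ \text{ and }\ D-\frac\epsilon m\chi\in\Omega_b .$$

By convexity, $D\in\Omega_b$ on this event. We bound the part of $L_T$ excluded by each of the three conditions in turn.

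By Lemma EC.3(i) and (EC.6), the first condition excludes at most $C_\epsilon K^2\Lambda$. By Lemma EC.3(i), the second excludes at most a further $Ce^{-c/\epsilon^2}K^2\Lambda^2$.

For the third, fix $D^\perp$ and use $(u,\xi_1)$ as coordinates in the plane of $\xi$. We have $|\partial u/\partial\xi_0|\ge m/(2K)$. Each line of constant $u$ runs in the direction $\chi$ and meets $\Omega_b$ in an interval. The excluded points lie within $\epsilon/m$ of the ends of that interval, measured in $\xi_1$. So the excluded event has density at most $C\epsilon K/m^2$ in $u$. Summed over all pairs, this density is at most $C\epsilon K^2$, which excludes at most $C\epsilon K^2\Lambda^2$.

Together with (EC.7), these bounds give

$$\sum_{a\ne b}\mathbb E[h\mathbf 1_{G_{ab}}]\ge(1-C\epsilon)L_T-C_\epsilon K^2\Lambda. \tag{EC.12}$$

**Step 3: the paired curve.** On $G_{ab}$, the third condition implies

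$$\Delta_j\ge\frac{\epsilon\kappa_j}{2K^2}\ge16u\kappa_j\quad(j\ne a,b),\qquad D'\le-\frac\epsilon{2m}\ \text{ on }U.$$

So $b$ is strictly best and $a$ is strictly second. In particular, the events $G_{ab}$ are disjoint. Define

$$\tilde D=D+(1+\epsilon)(u/p_a)\phi .$$

This changes the slope and the vector $\xi$ by at most $3uK^2/m\le\epsilon/(10m)$. Hence $\tilde D\in\mathcal M(U)$. As $|\xi|\le1/\epsilon$, the new coordinates $\tilde\xi$ satisfy $\varphi(\xi)\le C\varphi(\tilde\xi)$.

Profit at $b$ is unchanged, and profit at $a$ rises by $(1+\epsilon)u$. By (EC.11), profit at any other arm $j$ changes by at most $5u\kappa_j<\Delta_j$. So under $\tilde D$, arm $a$ is best and $b$ is strictly second, with gap $\epsilon u$. The images of the events $G_{ab}$ are therefore also disjoint.

For fixed $D^\perp$, the map $\xi\mapsto\tilde\xi$ is affine with determinant $1-(1+\epsilon)=-\epsilon$. Changing variables gives

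$$\sum_{a\ne b}\mathbb E[R(\tilde D)\mathbf 1_{G_{ab}}]\le(C/\epsilon)\,BR_T(\Psi). \tag{EC.13}$$

**Step 4: testing.** By (EC.11), $u\phi(p_j)^2\le\Delta_j$ for $j\ne a,b$, and equality holds for $j=a,b$. Thus

$$\mathrm{KL}\le\frac{(1+\epsilon)^2u}{2\sigma^2p_a^2}R(D).$$

Applying (EC.10) to $F=\{N_b\le T/2\}$ gives $R(D)+R(\tilde D)\ge\frac14\epsilon uTe^{-\mathrm{KL}}$.

Suppose $R(D)\le(1-3\epsilon)h$. Then $\mathrm{KL}\le(1-\epsilon)\log(Tu^2)$, so

$$R(D)+R(\tilde D)\ge\frac{\epsilon(Tu^2)^\epsilon}{4u}\ge\frac h{\epsilon^2},$$

provided $\omega$ is large enough. Whether or not the supposition holds, we obtain

$$(1+\epsilon^2)R(D)+\epsilon^2R(\tilde D)\ge(1-3\epsilon)h .$$

Integrate over the events $G_{ab}$ and apply (EC.13). This gives $(1+C\epsilon)BR_T(\Psi)\ge(1-3\epsilon)\sum_{a\ne b}\mathbb E[h\mathbf 1_{G_{ab}}]$. The lemma follows from (EC.12). $\square$

**Lemma EC.6.** *If $T\le K^4$, then $BR_T^*\ge c\sqrt T$.*

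*Proof.* If $\|D+p\|\le0.01$, every price of at least $3/4$ loses at least $1/4$. If $\|D-(3-p)\|\le0.01$, every lower price does. Both events have probability at least $c$, so $BR_1^*\ge c$. We may therefore assume that $\rho=T^{-1/4}$ is at most $1/20000$.

Consider any curve with $\|D-(1-p)\|\le0.02$. It is decreasing, it has $-3\le r''\le-1$, and its profit has a maximizer $x^*\in[0.48,0.52]$. Since $1/K\le\rho$,

$$\Delta_j\ge\tfrac12(p_j-x^*)^2-\tfrac32\rho^2. \tag{EC.14}$$

Let $G=\{\|D-(1-p)\|\le0.01,\ |\xi|\le\lambda\}$, with $\lambda$ fixed so that $\mathbb P^0(G)>0$. On $G$, round $x^*$ down to a multiple $z$ of $\rho$, and set $\tilde D=D+100\rho\,\phi_z$. Then $\|\tilde D-(1-p)\|\le0.02$. The new profit has slope between $40\rho$ and $100\rho$ at $x^*$, so its maximizer $\tilde x$ satisfies $12\rho\le\tilde x-x^*\le100\rho$.

By (EC.14), prices above $(x^*+\tilde x)/2$ lose at least $\rho^2$ under $D$, and all other prices lose at least $\rho^2$ under $\tilde D$. Also by (EC.14), $\mathrm{KL}\le C\rho^2(R(D)+T\rho^2)$, which is at most $C$ if $R(D)\le\sqrt T$. Apply (EC.10) to the event that at least half of the plays are above the midpoint. In all cases,

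$$R(D)+R(\tilde D)\ge c\sqrt T .$$

For each $z$, the map $\xi\mapsto\tilde\xi$ is a bounded translation, so $\varphi(\xi)\le C\varphi(\tilde\xi)$ on $G$. Since $12\rho\le\tilde x-z\le101\rho$, each image arises from at most $100$ values of $z$. Hence $\mathbb E[R(\tilde D)\mathbf 1_G]\le C\,BR_T(\Psi)$. Integrating over $G$ proves the lemma. $\square$

*Proof of Theorem 2.* By (EC.7), $K^2\Lambda\le CL_T/\Lambda$ when $T\ge3K^4$. So (2) and Lemma EC.5 give

$$\Big(1-C\epsilon-\frac{C_\epsilon}\Lambda\Big)L_T\le BR_T^*\le BR_T\le\Big(1+\epsilon+\frac{C_\epsilon}\Lambda\Big)L_T .$$

Taking $\epsilon$ small and then $\Lambda$ large proves (b).

Let $\theta=\lceil\max(3,\theta_{1/2})\rceil$. For $T\ge\theta K^4$, the expression in (a) is of order $K^2\Lambda^2$, so (a) follows from (b) and (EC.7). For $T\le K^4$, it is of order $\sqrt T$, and Lemmas EC.4 and EC.6 apply. Between these horizons it is of order $K^2$. Both $BR_T$ and $BR_T^*$ are nondecreasing in $T$, so the bounds at $K^4$ and $\theta K^4$ cover this range. $\square$

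## EC.6 Binary Purchases

Suppose the prior is also conditioned on $0\le D\le1$, each $y_t$ is Bernoulli with mean $D(p_{a_t})$, and GP-TS-M samples from the resulting exact posterior.

**Proposition EC.1.** *In this model, Theorem 1 holds with $\sigma^2=1/4$. Under the hypotheses of Theorem 2, the upper bound in part (a) also holds.*

*Proof.* On $[0,1]$, each likelihood factor $x$ or $1-x$ equals $e^{-x^2/2}$ times a log-concave function. Lemma EC.1 therefore holds with $s^2$ computed for Gaussian noise of variance one.

Every Bernoulli law is $1/4$-sub-Gaussian, so Lemma EC.2 holds with $v=1/4$. With this $v$, Step 2 of EC.2 still has $S_t^2/(2v)\le4\eta\le1$ after $m_0$ exploratory plays. The rest of EC.2 is unchanged.

Under Assumption 1, the decreasing curves with values in $[0,1]$ have positive $\mathbb P^0$-probability, so the prior is again at most $C\,\mathbb P^0$. The upper bounds in EC.3 and EC.4 use only this fact and Lemma EC.1. $\square$
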